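# One Non-Linear Consumer Makes High-Precision Equilibrium in a Linear Arrow-Debreu Market PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain gave a polynomial time algorithm for Arrow-Debreu markets with linear utilities. We show that this result does not survive one exception, unless PPAD = P. If a single consumer has the utility $\min(x_1,x_2)+\min(x_3,x_4)+\min(x_5,x_6)$ and everybody else is linear, then computing an $\epsilon$-equilibrium, with $\epsilon$ and the market given in binary, is PPAD-complete.

More generally, let utilities be linear in the goods and in $k$ fixed baskets of goods. For $k=1$ and $k=2$ the problem is polynomial time Turing equivalent to solving simple stochastic games. For every $k\ge3$ it is PPAD-complete. For every fixed $k$ it has a fully polynomial approximation scheme. So approximation extends to these markets, and the hardness lies in reaching high precision.

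## 1. Introduction

We show that one consumer with a fixed utility function on six goods makes a linear exchange market as hard as any Brouwer fixed point problem, when the equilibrium is wanted to exponentially small error. We also determine how many complementarities this takes.

Jain [19] computed an exact equilibrium of a linear Arrow-Debreu market from a convex program. (The program had also been found by Nenakov and Primak, see [10]. A strongly polynomial algorithm is now known [17].) He contrasted his algorithm with the approximation schemes that preceded it, and he asked for which non-linear utilities the program stays convex. Each person contributes her own constraints to the program, so a few unsuitable people add only a few non-convex constraints. One may hope to handle these by a search in constant dimension, at a cost polynomial in $\log(1/\epsilon)$. In the Fisher model, homogeneous concave utilities cause no difficulty at all [12].

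To measure the departure from linearity we allow $k$ *composites*. A composite is a fixed basket of goods, such as a left shoe together with a right shoe. Every person has a linear utility over the goods and the composites. A person who likes only one composite has a Leontief utility. Let MARKET$(k)$ be the problem of computing an $\epsilon$-equilibrium, with all numbers in binary. The numbers of goods and of people are unbounded.

| Composites | Complexity of MARKET$(k)$ | Where |
|---|---|---|
| $k=0$ | polynomial time | [19] |
| $k=1,2$ | Turing equivalent to simple stochastic games | theorems 4 and 9 |
| $k\ge3$ | PPAD-complete | theorems 3 and 6 |

Both lower bounds hold when only one person likes any composite. PPAD-hardness also holds with three Leontief people, each wanting two goods. A recent preprint [23] solves simple stochastic games in quasi-polynomial time. Given that result, three is the exact threshold unless all of PPAD can be solved in quasi-polynomial time. The lower bounds carry over to $\sum_j(1-e^{-x_j})$, which is Jain's example of a utility that breaks his program, provided that supplies may be exponentially large (corollary 11).

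For fixed $k$ we also give an algorithm that is polynomial in $1/\epsilon$ (theorem 8). So the use of very small $\epsilon$ in the lower bounds is necessary.

Many hardness results for markets are known. They cover Leontief utilities [7, 14], separable piecewise linear utilities [4, 9], and linear utilities with production [14, 16]. The closest in spirit is by Chen, Paparas and Yannakakis [6], who obtain PPAD-hardness from linear utilities together with any non-monotone family. In all of these reductions the non-linear part of the market grows with the instance. In our PPAD-hardness reduction it has constant size, and the linear people do all the computing. The algorithms of [11, 15] for piecewise linear utilities bound the total number of goods or of people, whereas we bound only the non-linear part. Kehoe [20] showed that a few production activities can give a gross substitutes economy several equilibria.

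Our PPAD-hardness proof has two steps. First, linear buyers can evaluate any piecewise linear circuit in the low order bits of their spending. Second, three composites cancel the high order bits and force a fixed point condition on what remains.

We borrow several ideas. The fixed point problem we start from is due to Mehta [22], building on Chen and Deng [5]. She used it for games of rank three, which are likewise PPAD-hard and have an approximation scheme. Carrying a signal on two opposed wires is standard for monotone circuits, and computing in the low order bits of a flow goes back to [18]. Our upper bounds use the logarithmic metric of non-linear Perron-Frobenius theory [21], which has also been applied to entropy games [1], and Yarotsky's circuit for squaring [24].

## 2. Model

There are $n$ divisible goods, with one unit of each, and a set $I$ of people. Person $i$ has an endowment $e_i\ge0$, and $\sum_ie_i=(1,\dots,1)$. Composite $h$, for $1\le h\le k$, is a vector $b_h\ge0$ of goods, scaled so that $\max_jb_{hj}=1$. Goods and composites are called *items*, and composite $h$ is item $n+h$. Person $i$ has utility $\sum_ju_{ij}x_{ij}$, where $j$ ranges over items, $u_{ij}\ge0$ and $\max_ju_{ij}=1$. She *likes* $j$ if $u_{ij}>0$. She is *linear* if she likes no composite. All data are rational.

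Let $p\ge0$ be prices of the goods. A composite costs $p_{n+h}=b_h\cdot p$, and the income of $i$ is $m_i=e_i\cdot p$. We require every item that somebody likes to have a positive price. Let $\alpha_i$ be the maximum of $u_{ij}/p_j$ over the items that $i$ likes. The prices, together with an assignment $x\ge0$, form an *$\epsilon$-equilibrium* if

$$
\begin{aligned}
&\forall \text{ goods } j:&& \sum_ix_{ij}+\sum_hb_{hj}\sum_ix_{i,n+h}\le1\\
&\forall i:&& \sum_jp_jx_{ij}\le m_i\\
&\forall i:&& \sum_ju_{ij}x_{ij}\ge(1-\epsilon)\alpha_im_i .
\end{aligned}\tag{1}
$$

For $\epsilon=0$ this is the usual equilibrium. With one composite it may already be irrational [16], so time polynomial in $\log(1/\epsilon)$ is the natural counterpart of an exact algorithm. The input of MARKET$(k)$ is a market with at most $k$ composites and a rational $\epsilon\in(0,1)$.

We may assume that everybody owns some of every good, in which case an exact equilibrium exists [3]. Indeed, take an $\epsilon/2$ fraction of every endowment and share it equally. In an $\epsilon/2$-equilibrium of the new market, scale down the bundle of each person whose income went up, by the ratio of her two incomes. The result is an $\epsilon$-equilibrium of the old market. So our lower bounds hold for positive endowments too, and [19] solves MARKET$(0)$.

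We use stochastic games in the following form. An instance of GAME is a system

$$v_i=\operatorname{op}_i\big(\ell_i(v),\ell_i'(v)\big),\qquad i=1,\dots,d.\tag{2}$$

Each $\operatorname{op}_i$ is max or min. Each of $\ell_i,\ell'_i$ is a rational affine function whose coefficients on the variables are non-negative and sum to at most a given $\lambda<1$. The task is to find the unique solution. These are the value equations of discounted turn-based stochastic games with binary data. Andersson and Miltersen [2] show that solving such games is polynomial time Turing equivalent to solving the simple stochastic games of Condon [8]. The solution of (2) satisfies a non-singular linear system of polynomial size, so it can be recovered from a $2^{-\mathrm{poly}}$ approximation.

## 3. A Switch Made of Two Linear Buyers

In this section and the next two, we fix an $\epsilon$-equilibrium and scale the prices of the goods to sum to one. We discard anything held by a person who does not like it. The *regret* of $i$ is

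$$m_i-\frac1{\alpha_i}\sum_ju_{ij}x_{ij}=\Big(m_i-\sum_jp_jx_{ij}\Big)+\sum_jx_{ij}\Big(p_j-\frac{u_{ij}}{\alpha_i}\Big).$$

All terms on the right are non-negative, and the regrets sum to $O(\epsilon)$. In particular the unspent money, which equals the value of the unsold goods, is $O(\epsilon)$. For people who are not linear, we use the third line of (1) only through this bound on the regrets.

A *switch* with ratio $r>0$ consists of two goods $A,B$ and two people. The first has income $a$ and likes only $A$. The second has income $a'$ and utility proportional to $rx_A+x_B$. Nobody else likes $A$ or $B$, except as part of a composite.

**Lemma 1** *Suppose that the composites sold leave the same amount $s>0$ of $A$ and of $B$. Then, with absolute constants in the error terms,*

$$sp_A=\max\Big(a,\frac{r(a+a')}{1+r}\Big)+O(\sqrt\epsilon),\qquad sp_B=\min\Big(a',\frac{a+a'}{1+r}\Big)+O(\sqrt\epsilon).$$

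**Proof :** Let the second person spend $f$ on $A$ and $f'$ on $B$. Up to $O(\epsilon)$ we have $f+f'=a'$, $sp_A=a+f$ and $sp_B=a'-f$. Put $f_0=(ra'-a)/(1+r)$ and $f^*=\max(0,f_0)\le a'$. It is enough to show that $f=f^*+O(\sqrt\epsilon)$. Let

$$\Delta=\frac{s(p_A-rp_B)}{1+r}=f-f_0+O(\epsilon).$$

If $\Delta>0$, her regret is at least $f(1-rp_B/p_A)\ge f\Delta$. If $\Delta<0$, it is at least $f'(1-p_A/(rp_B))\ge f'|\Delta|$.

Suppose $f=f^*+c$ with $c>0$. Then $f\ge c$ and $\Delta\ge c-O(\epsilon)$. Suppose instead $f=f^*-c$ with $c>0$. Then $f^*=f_0$, and both $f'$ and $-\Delta$ are at least $c-O(\epsilon)$. In either case the bound on her regret gives $c=O(\sqrt\epsilon)$. Q.E.D.

We will specify an endowment by giving the income as a linear form in the prices with non-negative coefficients. In each reduction the market does not depend on $\epsilon$. We write $\approx$ and $\lesssim$ for relations that hold up to an additive $2^{\mathrm{poly}(L)}\sqrt\epsilon$, where $L$ is the length of the source instance. We choose $\epsilon=2^{-\mathrm{poly}(L)}$ last, small enough for the stated estimates.

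## 4. Three Composites

A *rectifier circuit* has inputs $z_1,z_2,z_3$ and two kinds of gates. A linear gate computes $\sum_lc_l\psi_l$ from earlier values $\psi_l$, where the $c_l$ are rational and $\sum_l|c_l|\le1$. A rectifier gate computes $\psi_+=\max(\psi,0)$. Write $\sigma=z_1+z_2+z_3$. Every gate computes a positively homogeneous function $\psi$, and $|\psi(z)|\le\sigma$ for $z\ge0$.

**Lemma 2** *Given a rectifier circuit with outputs $\varphi_1,\varphi_2,\varphi_3$ and a rational $\zeta\in(0,1)$, it is PPAD-hard to find $z\ge0$ with $\sigma=1$ such that*

$$\forall h,h':\quad z_h>\zeta\ \Longrightarrow\ \varphi_h(z)\le\varphi_{h'}(z)+\zeta.\tag{3}$$

**Proof :** Mehta [22, theorem 14] proved that it is PPAD-hard to find a fixed point of a map $C:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants, max, addition, and multiplication by rational constants.

It is enough to find $y$ with $\|C(y)-y\|_\infty\le\nu$, for a suitable $\nu=2^{-\mathrm{poly}}$. To see this, select at every max gate an argument that attains the maximum at $y$. On the polygon where these selections stay valid, minimizing $\|C(y')-y'\|_\infty$ is a linear program of polynomial size. Its value is at most $\nu$, hence zero.

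For $z$ in the simplex put $y=(\min(1,2z_1),\min(1,2z_2))$ and

$$C'(z)=\Big(\frac{C_1(y)}2,\ \frac{C_2(y)}2,\ 1-\frac{C_1(y)+C_2(y)}2\Big).$$

Then $C'$ maps the simplex to itself, and $\|C(y)-y\|_\infty\le2\|C'(z)-z\|_\infty$. In the circuit for $z-C'(z)$, multiply every constant gate by $\sigma$, express max and min by rectifiers, and rescale the gates in order. This gives a rectifier circuit that computes $\varphi(z)=c(z-C'(z))$ on the simplex, for a rational $c\in(0,1]$ of polynomial length.

The $\varphi_h$ sum to zero, and $\varphi_h\le z_h$. So (3) gives $\varphi_h\le\zeta$ for every $h$, and therefore $|\varphi_h|\le2\zeta$. Take $\zeta=c\nu/4$. Q.E.D.

**Theorem 3** *MARKET$(3)$ is PPAD-hard. With suitable units for the goods, this holds when everybody is linear except for either*

*(a) one person with utility $\min(x_1,x_2)+\min(x_3,x_4)+\min(x_5,x_6)$, or*

*(b) three people with utilities $\min(x_1,x_2)$, $\min(x_3,x_4)$ and $\min(x_5,x_6)$.*

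**Proof :** Take an instance of lemma 2, and number its rectifier gates $1,\dots,R$ in order of evaluation. Put

$$\theta=\frac1{4R+6},\qquad\Theta=\theta^{R+1},\qquad\delta=\frac{\Theta\zeta}{12}.$$

*The market.* For $h=1,2,3$ there are goods $X_h$ and $Y_h$, whose prices we call $z_h$ and $q_h$. Composite $h$ consists of one unit of $X_h$ and $1-\delta$ units of $Y_h$. Changing the unit of $Y_h$ turns it into a pair, as in the statement.

With each input or gate $\psi$ we associate two linear forms $L^+_\psi$ and $L^-_\psi$ in the prices, with non-negative coefficients.

- For the input $z_h$ they are $\sigma\pm z_h$.
- For a linear gate they are $\sum_l|c_l|L_{\psi_l}^{\pm\operatorname{sign}c_l}+(1-\sum_l|c_l|)\sigma$.
- For rectifier $g$ with argument $\psi$, we create a switch with ratio 1, new goods $A_g,B_g$, and incomes $a=\theta^gL^+_\psi$ and $a'=\theta^gL^-_\psi$. The two forms of this gate are $p_{A_g}/\theta^g$ and $p_{B_g}/\theta^g$.

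For each $h$ we add a person with income $\Theta L^+_{\varphi_h}$ who likes only $Y_h$.

The forms created before rectifier $g$ have coefficients at most $2\theta^{1-g}$. Hence each of the $2R+3$ linear people owns at most $2\theta$ of any good, and together they own at most one unit of it. They own none of the $Y_h$.

In case (a) one more person owns everything that is left, and she likes the three composites equally. In case (b) person $h$ likes only composite $h$ and owns $Y_{h+1}$, with indices modulo 3. Person 1 also owns whatever else is left.

*The linear people evaluate the circuit.* By induction, $L^\pm_\psi\approx\sigma\pm\psi(z)$. This is clear for inputs and linear gates. For a rectifier it follows from lemma 1 with $s=r=1$, because

$$\max(\sigma+\psi,\sigma)=\sigma+\psi_+,\qquad\min(\sigma-\psi,\sigma)=\sigma-\psi_+ .$$

In particular the total price of the switch goods is $\approx\sum_g2\theta^g\sigma\le\sigma$.

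Let $t_h\le1$ be the amount of composite $h$ sold. Since the unsold goods have value $O(\epsilon)$,

$$z_h(1-t_h)=O(\epsilon),\qquad q_h\big(1-(1-\delta)t_h\big)\approx\Theta\big(\sigma+\varphi_h(z)\big)\le\sigma.\tag{4}$$

Therefore

$$\delta q_h\lesssim\Theta\big(\sigma+\varphi_h(z)\big)\quad\text{for every }h.\tag{5}$$

Adding up all prices gives $1\lesssim(2+3/\delta)\sigma$, so $\sigma\ge\delta/5$. Now fix $h$ with $z_h>\zeta\sigma$. By (4) we have $t_h\approx1$, so for this $h$ relation (5) holds with $\approx$.

*The composites force a fixed point.* We claim that $q_h\lesssim q_{h'}+6\sigma$ for every $h'$.

In case (a), the regret of the non-linear person is at least $t_h$ times the difference between the prices of composites $h$ and $h'$. So $z_h+(1-\delta)q_h\lesssim z_{h'}+(1-\delta)q_{h'}$, which gives the claim.

In case (b), the budget of person $l$ gives $(1-\delta)t_lq_l\lesssim q_{l+1}+2\sigma$. Adding the second relation in (4) gives $q_l\lesssim q_{l+1}+3\sigma$ for every $l$. The claim follows by using this at most twice.

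Combining the claim with (5),

$$\Theta\big(\varphi_h(z)-\varphi_{h'}(z)\big)\lesssim\delta(q_h-q_{h'})\lesssim6\delta\sigma=\Theta\zeta\sigma/2 .$$

For small $\epsilon$ this gives $\varphi_h(z)\le\varphi_{h'}(z)+\zeta\sigma$. By homogeneity, $z/\sigma$ satisfies (3). Q.E.D.

## 5. One Composite

Money passed among linear people is conserved, so a signal weakens whenever it is copied. A person who buys most of every good raises the price of what is left, and this restores the signal.

**Theorem 4** *GAME reduces in polynomial time to MARKET$(1)$, even when everybody is linear except for one person with utility $\min_jx_j$.*

**Proof :** By shifting and scaling the variables of (2), we may assume that all constant terms lie in $[0,(1-\lambda)/2]$. Multiply the constant terms by a new variable $p_0$, and write $p_i$ for $v_i$. Then $\ell_i$ and $\ell'_i$ become linear forms with non-negative coefficients summing to at most $(1+\lambda)/2$. Let $\tau=2^{-\mathrm{poly}}$ be small, and put $\theta=\tau/(2d+1)$.

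There is a good 0, and a person with income $\theta p_0$ who likes only this good. For equation $i$ there is a switch on new goods $A_i,B_i$, as follows.

| $\operatorname{op}_i$ | ratio | $a$ | $a'$ | $p_i$ is the price of |
|---|---|---|---|---|
| max | $\tau$ | $\theta\ell_i$ | $\theta\ell_i'/\tau$ | $A_i$ |
| min | $1/\tau$ | $\theta\ell_i'/\tau$ | $\theta\ell_i$ | $B_i$ |

These $2d+1$ people together own at most one unit of any good. One more person owns the rest and likes only the composite $(1,\dots,1)$.

Her purchase leaves the same amount $s$ of every good. The buyer of good 0 gets at least $(1-\epsilon)\theta$ units. So $s\ge(1-\epsilon)\theta$, and also $sp_0\approx\theta p_0$. In both rows of the table, lemma 1 gives

$$sp_i\approx\theta\operatorname{op}_i\Big(\ell_i,\ \frac{\ell'_i+\tau\ell_i}{1+\tau}\Big).\tag{6}$$

Let $\mu=\max(p_0,\dots,p_d)$. For each switch, $s(p_{A_i}+p_{B_i})\approx a+a'\le2\theta\mu/\tau$. The prices sum to one, so $\mu\ge2^{-\mathrm{poly}}$, with a bound independent of $\epsilon$. By (6), $p_i\lesssim\mu(1+\lambda)/2$ for $i\ge1$. Hence $\mu=p_0$, and it follows that $s\approx\theta$.

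Now (6) shows that the numbers $p_i/p_0$ satisfy (2) with error at most $2\tau$. So they are within $2\tau/(1-\lambda)$ of its solution, which is enough to recover it. Q.E.D.

## 6. A Fixed Point Program

We turn to upper bounds, in which any number of people may like composites. Put $N=n+k+|I|$ and

$$\gamma=\frac\epsilon{6N},\qquad M=\frac{2N}{\gamma^2},\qquad\kappa=\frac1{2MN},\qquad H=\frac{4N^3M}\gamma .$$

The variables are the prices $p\in[\gamma,1]^n$, a price $\beta_i\in[\gamma,2N]$ per unit of utility for each person, and the amounts $t\in[0,H]^k$ of the composites. Let $W$ be the box in which $w=(p,\beta)$ lies. Every item has a price in $[\gamma,N]$. We let person $i$ spend

$$f_{ij}=M(u_{ij}\beta_i-p_j)_+$$

on item $j$. The total spending is at most $2N^3M$. The imbalances of the people, the goods and the composites are

$$
\begin{aligned}
D_i&=m_i-\sum_jf_{ij},\\
Z_j&=\sum_if_{ij}+\Big(\sum_ht_hb_{hj}-1\Big)p_j,\\
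g_h&=t_hp_{n+h}-\sum_if_{i,n+h}.
\end{aligned}
$$

The incomes add up to the total price of the goods, so

$$\sum_iD_i+\sum_jZ_j=\sum_hg_h.\tag{7}$$

Let $G_t(w)$ have the coordinates $p_j+\kappa(Z_j+\gamma)$ and $\beta_i+\kappa(D_i+\gamma)$. Written out, they are

$$
\begin{aligned}
&\Big(1-\kappa-\kappa M|I|+\kappa\sum_ht_hb_{hj}\Big)p_j+\kappa M\sum_i\max(u_{ij}\beta_i,p_j)+\kappa\gamma,\\
&\Big(1-\kappa M\sum_ju_{ij}\Big)\beta_i+\kappa m_i+\kappa M\sum_j\min(u_{ij}\beta_i,p_j)+\kappa\gamma .
\end{aligned}\tag{8}
$$

All coefficients in (8) are non-negative. So $G_t(w)$ is non-decreasing in $w$ and in $t$. Let $T_t(w)$ be $G_t(w)$ with each coordinate clipped to its interval in $W$.

The $\beta$ coordinates are never clipped. Indeed $D_i\ge0$ when $\beta_i=\gamma$, and $D_i\le n-MN\le-\gamma$ when $\beta_i=2N$. Monotonicity covers the values in between.

**Lemma 5** *If $\|T_t(w)-w\|_\infty\le\kappa\gamma$ and $|g_h|\le\gamma^2$ for all $h$, then an $\epsilon$-equilibrium can be computed from $(w,t)$ in polynomial time.*

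**Proof :** The $\beta$ coordinates give $-2\gamma\le D_i\le0$.

If $Z_j<-2\gamma$, then coordinate $j$ is clipped from below, so $p_j\le2\gamma$. This contradicts $Z_j\ge-p_j$. Hence every $Z_j\ge-2\gamma$, and (7) gives $Z_j\le2N\gamma$. If $Z_j>0$, then coordinate $j$ is clipped from above, so $p_j\ge1/2$. Thus $Z_j/p_j\le4N\gamma$ for all goods. The assignment $f_{ij}/p_j$ therefore uses

$$1+\frac{Z_j}{p_j}-\sum_h\frac{b_{hj}g_h}{p_{n+h}}\le1+5N\gamma$$

units of good $j$. Scale down the bundle of each person $i$ so that it costs $m_i/(1+5N\gamma)$. Since $D_i\le0$, the first two lines of (1) now hold.

Every item that she buys has $u_{ij}/p_j\ge1/\beta_i$. Also $f_{ij}\le m_i+2\gamma\le2N$, so every item satisfies $u_{ij}\beta_i-p_j\le\gamma^2\le\gamma p_j$. Hence $\alpha_i\le(1+\gamma)/\beta_i$. Her utility is at least

$$\frac{\alpha_im_i}{(1+\gamma)(1+5N\gamma)}\ge(1-\epsilon)\alpha_im_i .$$

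Q.E.D.

**Theorem 6** *An $\epsilon$-equilibrium exists for every $\epsilon>0$, and finding one is in PPAD. Hence MARKET$(k)$ is PPAD-complete for every $k\ge3$.*

**Proof :** Map $(w,t)$ to $(T_t(w),t')$, where $t'_h$ is $t_h-g_h$ clipped to $[0,H]$. Suppose that this map moves a point by at most $\nu\le\min(\kappa\gamma,\gamma^2/N)$.

If $g_h>\nu$, then $t_h\le\nu$, and so $g_h\le N\nu$. If $g_h<-\nu$, then $t_h\ge H/2$, which forces $g_h\ge0$, a contradiction. Thus $|g_h|\le N\nu$, and lemma 5 applies.

A fixed point exists by Brouwer's theorem. Finding a point moved by at most a given $\nu>0$ is in PPAD for any polynomial time computable self-map of a box with Lipschitz constant $2^{\mathrm{poly}}$ [13]. Q.E.D.

## 7. Solving the Fixed Point Program

Call a quantity *moderate* if it is bounded by a fixed polynomial in $N/\epsilon$. On $W$ we use the metric $\operatorname{dist}(w,w')=\|\ln w-\ln w'\|_\infty$. It agrees with the sup norm up to moderate factors.

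**Lemma 7** *$T_t$ is a contraction with a factor $\lambda$ for which $1/(1-\lambda)$ is moderate. Its fixed point $w(t)$ has a moderate Lipschitz constant. The function $S(t)=\sum_hg_h(w(t),t)$ is non-decreasing in $t$.*

**Proof :** By (8), $G_t=G_t^0+\kappa\gamma$, where $G^0_t$ is positive, monotone and homogeneous of degree one in $w$. Such a map is non-expansive in $\operatorname{dist}$. On $W$ it has a moderate upper bound $C$. For $x\le\ln C$, the function $\ln(e^x+\kappa\gamma)$ has slope at most $\lambda=C/(C+\kappa\gamma)$. Clipping is non-expansive, so the first statement follows. The second follows because $T_t(w)$ has a moderate Lipschitz constant in $t$.

Iterating the maps $T_t$ from a common starting point shows that $w(t)$ is non-decreasing in $t$. Hence so is $G_t(w(t))$. By (7), $\kappa S(t)$ is a constant plus the sum of the coordinates of $G_t(w(t))-T_t(w(t))$. Each coordinate has the form $x-\operatorname{clip}(x)$, which is non-decreasing in $x$. Q.E.D.

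**Theorem 8** *An $\epsilon$-equilibrium can be computed in time $(N/\epsilon)^{O(k+1)}$ times a polynomial in the input length.*

**Proof :** The proof of theorem 6, with $\nu=0$, gives a point $t^*$ with $g(w(t^*),t^*)=0$. Try all $t$ in a grid on $[0,H]^k$ with a moderate number of points per side. For each one, approximate $w(t)$ by a moderate number of rounded iterations of $T_t$, and test the conditions of lemma 5. By lemma 7, the grid point nearest to $t^*$ passes the test. Q.E.D.

**Theorem 9** *MARKET$(1)$, MARKET$(2)$ and simple stochastic games are polynomial time Turing equivalent.*

**Proof :** By theorem 4, it remains to solve MARKET$(2)$ with an oracle for GAME. Add unused composites if necessary, so that $k=2$. By (8), lemma 7 and theorem 13 below, the oracle lets us compute $w(t)$ to polynomially many bits in polynomial time. Write $g_h(t)$ for $g_h(w(t),t)$.

Put $\xi=\gamma^2/(4H)$. For $a\in[0,1]$, consider the ray $t=\rho(a,1-a)$ with $0\le\rho\le H$. By lemma 7, $S(t)+\xi\rho$ increases along the ray at rate at least $\xi$. It is non-positive at $\rho=0$. It is positive at $\rho=H$, since there $S\ge\gamma H-2N^3M$. So it has a unique zero $t(a)$, which has a moderate Lipschitz constant in $a$. Bisection finds this zero to any required precision. Define

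$$\chi(a)=g_1(t(a))+\xi t_1(a)=-g_2(t(a))-\xi t_2(a).$$

Since $g_h\le0$ when $t_h=0$, we have $\chi(0)\le0\le\chi(1)$. A second bisection finds $a$ with $|\chi(a)|\le\gamma^2/4$. Both bisections work with approximate values: we stop when a value is close enough to zero, and otherwise its sign is known.

At this point $|g_1|$ and $|g_2|$ are at most $\gamma^2/2$. A sufficiently close rational approximation of $t(a)$ and $w(t(a))$ satisfies the conditions of lemma 5. Q.E.D.

**Corollary 10** *MARKET$(2)$ is not PPAD-hard unless all of PPAD reduces to simple stochastic games. Given the result of [23], MARKET$(2)$ can be solved in deterministic time $2^{O(\log^2L)}$ on inputs of length $L$.*

**Proof :** The first statement is immediate from theorem 9. The algorithm of [23] finds, within the stated time, the vertices of non-negative value in a turn-based stochastic mean-payoff game with binary data. A simple stochastic game is a game of this kind. Shifting the rewards and bisecting gives its values. Q.E.D.

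## 8. Smooth Utilities

The lower bounds do not depend on the corners of the Leontief utility. Consider a person with utility $\sum_{j\in J}(1-e^{-x_j})$, for a set $J$ of goods. For her, we replace the third line of (1) by the requirement that her bundle be as good as every bundle costing at most $(1-\epsilon)m_i$. For homogeneous utilities the two requirements agree. Supplies are now given in binary.

**Corollary 11** *Computing an $\epsilon$-equilibrium of a linear market with one such person is at least as hard as simple stochastic games. With three such people, each having $|J|=2$, it is PPAD-hard.*

**Proof :** Take the market of theorem 4 or of theorem 3(b). Its composites have disjoint supports. Change units so that each composite contains $Q=\lceil n/\epsilon\rceil$ units of each good in its support $J$, and give its buyer the new utility. Solutions exist by [3] and the perturbation of section 2, because her demand for each good is non-decreasing in her income.

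Take a solution, with the total value of the goods scaled to one. Let her income be $m$, and let her composite cost $c$. Then $0<c\le1$. Put $t=\min_{j\in J}x_j/Q$. Comparing her bundle with $(1-\epsilon)m/c$ composites gives

$$e^{-Qt}\le\sum_{j\in J}e^{-x_j}\le n\,e^{-Q(1-\epsilon)m/c}.$$

So $m-ct\le\epsilon m+(c\ln n)/Q\le2\epsilon$. Replace her bundle by the $t$ composites that it contains. Her regret in the original market is then $O(\epsilon)$, which is all that sections 3 to 5 need. Q.E.D.

## 9. Fixed Points of Monotone Circuits via Stochastic Games

This section supplies the tool used in theorem 9. The system (8) is not an instance of GAME, because its coefficients may sum to more than one. In logarithmic coordinates such gains become additive constants, but a sum becomes $\ln(e^a+e^b)$. We show that a game can imitate this function to exponential precision.

A *game circuit* has rational constants, max gates, min gates, and gates that add a rational constant to a rational convex combination of earlier values. All these gates are non-expansive in the sup norm. So errors made at different gates at most add up.

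**Lemma 12** *For $\nu\in(0,1/2)$, one can construct in time polynomial in $\log(1/\nu)$ a game circuit that is within $\nu$ of $\ln(e^a+e^b)$ for all real $a,b$.*

**Proof :** Put $\mu=(a+b)/2$, $z=(a-b)/2$ and $F(z)=\ln(e^z+e^{-z})$. We want $\mu+F(z)$.

A *signed circuit* in $z$ has max gates, min gates, and gates $c_0+\sum_lc_l\psi_l$ with $\sum_{l\ge1}|c_l|\le1$. These gates are also non-expansive. A game circuit can maintain the pair $\mu\pm\psi$ for every gate $\psi$ of a signed circuit. It starts from the pair $(a,b)$. Negation swaps a pair, an affine gate mixes pairs with $\mu$, and a maximum takes the max of the first members and the min of the second members. So it suffices to approximate $F$ by a signed circuit.

*Powers.* For $|x|\le\rho$ let $Q_\rho(x)=x^2/(2\rho)$. As in [24], we fold the interval:

$$Q_\rho(x)=\tfrac12|x|+\tfrac12Q_{\rho/2}\big(|x|-\rho/2\big)-\rho/8 .$$

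Unrolling this $K$ times gives a signed circuit with $O(K)$ gates and error at most $\rho4^{-K}$. Fix $\rho=1/128$. For $|x|,|y|\le\rho$,

$$\tfrac12Q_\rho\Big(\frac{x+y}2\Big)-\tfrac12Q_\rho\Big(\frac{x-y}2\Big)=32xy\in[-\rho,\rho].$$

Hence $P_j(x)=32^{j-1}x^j$ can be computed on $[-\rho,\rho]$ with $O(jK)$ gates and error at most $j4^{-K}$.

*Local pieces.* For $c\ge0$ put $\omega=1/(1+e^{2c})\le1/2$. Then $F'(c)=1-2\omega$ and

$$F(c+x)=F(c)+x+\ln\big(1+\omega(e^{-2x}-1)\big).$$

For complex $|x|\le1/4$, the last term is analytic and has modulus at most $2\omega$. Write

$$E_c(x)=F(c+x)-F(c)-F'(c)x,$$

and let $\sum_{j\ge2}a_jx^j$ be its Taylor series. Cauchy's estimate gives $|a_j|\le2\omega4^j$. Therefore

$$F'(c)+\sum_{j\ge2}|a_j|32^{1-j}\le1-2\omega+\tfrac87\omega\le1.\tag{9}$$

Define $F_c(z)=F(c)+F'(c)(z-c)+E_c(x)$, where $x$ is $z-c$ clipped to $[-\rho,\rho]$. Then $F_c=F$ when $|z-c|\le\rho$. Also $F_c\le F$ everywhere, because $E_c$ is convex with its minimum at zero.

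Truncate the series after $K$ terms, which costs $O(32^{-K})$. Round the coefficients to nearby rationals without increasing their absolute values. By (9), the result is a single gate of a signed circuit, applied to $z$ and the $P_j(x)$.

*Gluing.* Let $R=\lceil\ln(2/\nu)\rceil$. On $[-R,R]$, $F(z)$ is the maximum of $F_c(|z|)$ over $c=0,\rho,2\rho,\dots,R$. So a signed circuit of polynomial size approximates $F$ within $\nu/2$ there. Take the maximum of its output and $|z|$. The circuit is 1-Lipschitz, and $0\le F(z)-|z|\le e^{-2R}$ for $|z|\ge R$. Hence the error is at most $\nu$ on the whole line. Q.E.D.

**Theorem 13** *Let $G$ be given by a circuit with positive rational constants, max, min, addition, and multiplication by positive rationals. Let $W$ be a box with positive rational corners, and let $T$ be $G$ clipped to $W$. Suppose that $T$ contracts $\operatorname{dist}$ on $W$ by a given rational factor $\lambda<1$. Then its fixed point can be computed within $\nu$ using one call to GAME, in time polynomial in the input length and $\log(1/\nu)$.*

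**Proof :** The map $\hat T(y)=\ln T(e^y)$ is computed by constants, max, min, addition of constants, and gates $\ln(e^a+e^b)$. It is non-expansive on the whole space and takes values in $\ln W$. For a given $\eta>0$, lemma 12 and rounding of the constants give a game circuit $\tilde T$ that is within $\eta$ of $\hat T$ everywhere. Each of its outputs ends with two gates that clip it between constants. Let $\tilde T$ have $\Gamma$ gates, and let $B\ge1$ bound the sum of the absolute values of its constants.

Take one variable for each gate, and identify each input with the corresponding output. Multiply the right hand side of every gate equation by $1-\eta/(2B\Gamma)$. This is an instance of GAME. Let $y$ be the vector of outputs in its solution.

Because of the clipping, $\|y\|_\infty\le B$. Going along the circuit, every gate then has absolute value at most $2B$, before and after the multiplication. So the multiplication changes each gate by at most $\eta/\Gamma$, and $\|y-\hat T(y)\|_\infty\le2\eta$.

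The point $y'=\hat T(y)$ lies in $\ln W$ and also satisfies $\|y'-\hat T(y')\|_\infty\le2\eta$. By contraction, $y$ is within $4\eta/(1-\lambda)$ of the logarithm of the fixed point. Choose $\eta$ small enough and exponentiate. Q.E.D.

## References

[1] M. Akian, S. Gaubert, J. Grand-Clément, and J. Guillaud. The operator approach to entropy games. arXiv:1904.05151.

[2] D. Andersson and P. B. Miltersen. The complexity of solving stochastic games on graphs. In *ISAAC*, 2009.

[3] K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 22:265–290, 1954.

[4] X. Chen, D. Dai, Y. Du, and S.-H. Teng. Settling the complexity of Arrow-Debreu equilibria in markets with additively separable utilities. In *FOCS*, 2009.

[5] X. Chen and X. Deng. On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science*, 410, 2009.

[6] X. Chen, D. Paparas, and M. Yannakakis. The complexity of non-monotone markets. In *STOC*, 2013. arXiv:1211.4918.

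[7] B. Codenotti, A. Saberi, K. Varadarajan, and Y. Ye. Leontief economies encode nonzero sum two-player games. In *SODA*, 2006.

[8] A. Condon. The complexity of stochastic games. *Information and Computation*, 96:203–224, 1992.

[9] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Constant inapproximability for Fisher markets. arXiv:2605.10802.

[10] N. Devanur, J. Garg, and L. Végh. A rational convex program for linear Arrow-Debreu markets. arXiv:1307.8037.

[11] N. Devanur and R. Kannan. Market equilibria in polynomial time for fixed number of goods or agents. In *FOCS*, 2008.

[12] E. Eisenberg. Aggregation of utility functions. *Management Science*, 7:337–350, 1961.

[13] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39:2531–2597, 2010.

[14] J. Garg, R. Mehta, V. Vazirani, and S. Yazdanbod. Settling the complexity of Arrow-Debreu markets under Leontief and PLC utilities, using the classes FIXP and ∃R. arXiv:1411.5060.

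[15] J. Garg, Y. Tao, and L. Végh. Approximating equilibrium under constrained piecewise linear concave utilities with applications to matching markets. In *SODA*, 2022.

[16] J. Garg and V. Vazirani. On computability of equilibria in markets with production. In *SODA*, 2014. arXiv:1308.5272.

[17] J. Garg and L. Végh. A strongly polynomial algorithm for linear exchange markets. In *STOC*, 2019.

[18] L. Goldschlager, R. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21:105–111, 1982.

[19] K. Jain. A polynomial time algorithm for computing an Arrow-Debreu market equilibrium for linear utilities. In *FOCS*, 2004.

[20] T. Kehoe. Multiplicity of equilibria and comparative statics. *Quarterly Journal of Economics*, 100:119–147, 1985.

[21] B. Lemmens and R. Nussbaum. *Nonlinear Perron-Frobenius Theory*. Cambridge University Press, 2012.

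[22] R. Mehta. Constant rank bimatrix games are PPAD-hard. In *STOC*, 2014. Theorem numbers refer to arXiv:1402.3350.

[23] OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math, October 2026.

[24] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.
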